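# Exact minimax rates for topic models with an unknown number of topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the $p\times K$ word-topic matrix of a topic model from $n$ documents of length $N$, when $K$ is unknown and may grow. Existing upper and lower bounds differ by a logarithmic factor. We close this gap for well-conditioned models. If each topic has an anchor word of probability at least $a$, and each word belongs to at most $s$ topics, then under mild restrictions on the dimensions the minimax rate in total $\ell_1$ loss is
$$K\sqrt{\frac{ps+(K/a)(s+\log p)}{nN}}.$$
The logarithm is therefore necessary, but it enters additively. For dense matrices we also find the exact column-wise rate, in which the logarithm multiplies the anchor word term. Both rates are attained in polynomial time without knowledge of $K$, $s$ or $a$. Quasi-anchor words and arbitrarily rare words are allowed, and two words per document suffice when the topics are well separated.

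**Keywords:** topic model, anchor words, minimax estimation, adaptive estimation, sparsity, short documents.

## 1 Introduction

### 1.1 Background

We observe $n$ independent documents. Document $i$ consists of $N\ge2$ independent words with law $AW_i$ on $[p]=\{1,\dots,p\}$. The matrices $A\in\mathbb R^{p\times K}$ and $W=(W_1,\dots,W_n)$ are nonrandom, their columns are probability vectors, and $K\ge2$. Observing only word counts is equivalent, since the words can be put in random order. We write $T=nN$. The losses are
$$L_1(\hat A,A)=\min_\tau\sum_k\|\hat A_{\cdot\tau(k)}-A_{\cdot k}\|_1,\qquad L_{1,\infty}(\hat A,A)=\min_\tau\max_k\|\hat A_{\cdot\tau(k)}-A_{\cdot k}\|_1,$$
where $\tau$ ranges over permutations.

An *anchor word* is a word that occurs in only one topic. Arora, Ge and Moitra (2012) and Arora et al. (2013) used anchor words to estimate $A$ in polynomial time. For fixed $K$, Ke and Wang (2024a) proved the lower bound $\sqrt{p/T}$ and attained it, up to a logarithm, for long documents.

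Bing, Bunea and Wegkamp (2020a), henceforth BBW, treated unknown and growing $K$. Their Theorem 7 and Corollary 8 give
$$L_1\lesssim K\sqrt{\frac{(|I|+K|J|)\log M}{T}},\qquad L_{1,\infty}\lesssim\sqrt{\frac{K(|I_{\max}|+|J|)\log M}{T}}.\tag{1}$$
Here $I$ and $J$ are the sets of anchor and non-anchor words, $|I_{\max}|$ is the largest number of anchor words in a topic, and $M=n\vee p\vee N$. Their lower bounds lack the factor $\log M$. The upper bounds require nearly uncorrelated topics, an angle condition on the rows of $W$, and the absence of *quasi-anchor* words, which are words that almost belong to one topic. They also require anchor words of frequency at least of order $(\log M)/N$. Remark 10 of BBW asks for an optimal procedure without this last condition.

Later work relaxed some of these requirements and kept the logarithm. Bing, Bunea and Wegkamp (2020b) obtained $K\sqrt{\|A\|_0\log(n\vee p)/T}$ for sparse $A$, given anchor words that obey the same frequency condition. Wu, Zhang and Cai (2023) also obtained sparse rates up to a logarithm. For fixed $K$, Ke and Wang (2024b) obtained $\sqrt{p\log n/T}$ when $N\ge\log^3n$, and Tran, Liu and Donnat (2023) allowed many rare words.

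### 1.2 Outline and contributions

**Recovery at the population level.** In Section 3 we attach a bounded vector, called a mark, to each word occurrence. The mean marks of the words lie in a simplex whose vertices correspond to anchor words. Since the marks are bounded, their averages have errors that do not grow with $K$.

**Estimation of $A$.** Section 4 constructs the marks, estimates $K$, and selects one nearly pure word per topic. Section 5 gives matching bounds for $A$. For example, let $A$ be dense, let $a\asymp K/p$, and let $p\ge K^2$. The minimax rates are then
$$K\sqrt{\frac{p(K+\log p)}{T}}\quad\text{for }L_1,\qquad \sqrt{\frac{Kp\log p}{T}}\quad\text{for }L_{1,\infty}.$$

**Summary of new contributions.**

- (a) We prove lower bounds for the cost of not knowing the anchor words (Theorem 6).
- (b) We attain these bounds up to constants, for unknown and growing $K$ (Theorem 7 and Corollary 8).
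- (c) We remove the logarithm from the $L_1$ bound in (1), and from its sparse version, when there are no quasi-anchor words (Corollary 9).
- (d) For well-separated topics, the results hold for every $N\ge2$. This answers the question of BBW for such topics.

Longer proofs are in the Supplement.

### 1.3 Notation

The $j$th row of $A$, written as a column vector, is $A_j$. We set $h_j=\|A_j\|_1$ and $s_j=\|A_j\|_0$, so that $\sum_jh_j=K$. Words with $h_j=0$ never occur and are omitted from all formulas. The Euclidean and operator norms are both written $\|\cdot\|$, and $\Delta_K$ is the probability simplex.

Fix $\kappa\ge20$ and $\delta\in(0,1/2]$, and put $\Lambda=\log(p/\delta)$. The symbols $\lesssim$ and $\asymp$ hide factors depending only on $\kappa$. The large constant $c_0=c_0(\kappa)\ge16$ is chosen last, and hidden factors do not depend on it.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $c\delta$, where the absolute constant $c$ can be made as small as desired by enlarging the other constants. We intersect only a bounded number of such events.

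## 2 Preliminaries

Let $C=WW^\top/n$ and $\bar\pi=n^{-1}\sum_iW_i$.

**Assumption 1.** Each topic $k$ has an anchor word $i_k$ with $A_{i_kk}\ge a$, where $aT\ge c_0K^2\Lambda$.

**Assumption 2.** $\lambda_{\min}(C)\ge1/(\kappa K)$ and $\max_k\bar\pi_k\le\kappa/K$.

**Assumption 3.** One of the following holds.

- (a) *Separated topics:* $\lambda_{\min}\big(\sum_{j:\,h_j\ge c_0K\Lambda/T}A_jA_j^\top/h_j\big)\ge1/\kappa$.
- (b) *Long documents:* $aN\ge c_0K\Lambda$.

Throughout, we write
$$\bar m=aT/K,\qquad \epsilon=\sqrt{\Lambda/\bar m},\qquad\text{so that}\qquad K\epsilon^2\le1/c_0.\tag{2}$$
Since $C\preceq\operatorname{diag}(\bar\pi)$, Assumption 2 makes all $\bar\pi_k$ and all eigenvalues of $C$ of order $1/K$.

*Remark 1.* Assumption 2 is condition (ii) in the optimality result of Bing, Bunea and Wegkamp (2020b). Case (b) of Assumption 3 is, up to its constant, the anchor frequency condition of BBW. Since $n\ge K$, it implies the sample size condition in Assumption 1.

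Case (a) places no restriction on document length. It is the strong-signal eigenvalue condition of Ke and Wang (2024b), with the rarest words left out of the sum. Those words contribute at most $c_0Kp\Lambda/T$ in operator norm.

## 3 Exact recovery at the population level

A *marked sample* consists of $T'$ independent pairs $(w_t,z_t)$. The word $w_t$ has law $AW_t$ for a fixed $W_t\in\Delta_K$. The mark $z_t$ is independent of $w_t$ and lies in the unit ball of a Euclidean space. Define
$$\pi=\frac1{T'}\sum_tW_t,\qquad \mu=A\pi,\qquad B_{jk}=\frac{A_{jk}\pi_k}{\mu_j},\qquad v_k=\frac1{T'\pi_k}\sum_tW_{kt}\,\mathbb Ez_t.$$
Put $B_j=(B_{jk})_k\in\Delta_K$ and $V=(v_1,\dots,v_K)$. The mean mark of word $j$ is
$$x_j=\frac1{T'\mu_j}\sum_t\mathbb E[1\{w_t=j\}z_t].$$

**Proposition 1.** *We have $x_j=VB_j$ and $x_{i_k}=v_k$. If $V$ is invertible, then $A_{\cdot k}$ is the vector $(\mu_je_k^\top V^{-1}x_j)_{j\in[p]}$, normalized to sum to one.*

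*Proof.* By independence, $\mathbb E[1\{w_t=j\}z_t]=\sum_kA_{jk}W_{kt}\mathbb Ez_t$. Summing over $t$ gives $x_j=VB_j$. The other claims follow from $B_{i_k}=e_k$ and $\mu_jB_{jk}=\pi_kA_{jk}$. ∎

This is the simplex structure used by Arora et al. (2013), stated for general marks.

We call a sample *balanced* if $T'\asymp T$ and $\pi_k\asymp1/K$ for all $k$. In that case
$$\mu_j\asymp h_j/K,\qquad B_{jk}\asymp A_{jk}/h_j.\tag{3}$$
A balanced sample is *regular* if its marks lie in $\mathbb R^K$ and
$$\sigma_{\min}(V)\gtrsim1,\qquad\Big\|\frac1{T'}\sum_t\mathbb Ez_tz_t^\top\Big\|\lesssim\frac1K.\tag{4}$$
Let $\Sigma_k=(T'\pi_k)^{-1}\sum_tW_{kt}\mathbb Ez_tz_t^\top$. The second matrix in (4) equals $\sum_k\pi_k\Sigma_k$, and $v_kv_k^\top\preceq\Sigma_k$. A regular sample therefore satisfies
$$\|V\|^2\le\Big\|\sum_k\Sigma_k\Big\|\lesssim1.\tag{5}$$

## 4 Estimation of the anchor words and of the number of topics

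In a marked sample, let $m_j$ be the count of word $j$, let $\hat\mu_j=m_j/T'$, and let $\hat x_j$ be the average of its marks. Put $r_j=c_1\sqrt{\Lambda/m_j}$, where $c_1\ge2$ is a large absolute constant. If $m_j=0$, set $\hat x_j=0$ and $r_j=\infty$.

**Lemma 2.** *W.h.p., for all $j$,*
$$m_j+\Lambda\asymp T'\mu_j+\Lambda,\qquad\|\hat x_j-x_j\|\le r_j.$$
*On this event, in a balanced sample satisfying (2), each of the relations $h_j\gtrsim a$ and $r_j\lesssim\epsilon$ implies the other, and either implies $m_j\asymp T'\mu_j$.*

We use the successive projection algorithm of Araújo et al. (2001), with a penalty for rare words and a stopping rule.

**Algorithm 1.** The inputs are $(\hat x_j,r_j)_{j\in[p]}$ and $\gamma\in(0,1]$.

1. Put $\hat R=\max_j(\|\hat x_j\|-2r_j)$ and start with an empty list.
2. Let $P$ project onto the orthogonal complement of the listed points $\hat x_j$. Find a word $j$ maximizing the score $\|P\hat x_j\|-2r_j$.
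3. If the score exceeds $\gamma\hat R/4$ and $j$ is not yet listed, append $j$ and return to step 2. Otherwise return the list and its length $\hat K$.

**Lemma 3.** *Let $R=\max_k\|v_k\|$. Suppose that $\sigma_{\min}(V)\ge\gamma R>0$, that $\|\hat x_j-x_j\|\le r_j$ for all $j$, and that*
$$r:=\max_kr_{i_k}\le\frac{\gamma^3R}{2000\sqrt K}.$$
*Then $\hat K=K$. After relabeling the topics, the selected words $j_1,\dots,j_K$ satisfy*
$$r_{j_k}\le3r,\qquad1-B_{j_kk}\le\frac{96r}{\gamma^2R},\qquad\|\hat x_{j_k}-v_k\|\le\frac{200r}{\gamma^2}.$$

We now divide the corpus into a pilot part and two samples, and use the pilot part to mark the samples. The constants $\gamma,c_2,c_3$ depend only on $\kappa$ and are specified in the proofs.

**Marks under Assumption 3(a).** Cut each document into $\lfloor N/2\rfloor$ pairs $(w_t,w_t')$. Assign the pairs independently and uniformly to the three parts. From the pilot part, of size $T'$, compute
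$$\hat\Theta=\frac1{T'}\sum_te_{w_t}e_{w_t'}^\top,\qquad\hat D=\operatorname{diag}(\hat\mu_j+c_0\Lambda/T),\qquad\hat H=\hat D^{-1/2}\hat\Theta\hat D^{-1/2}.$$
Let $\hat U$ contain the left singular vectors of $\hat H$ with singular value above $c_2$, and let $K_0$ be their number. Find a $p\times K_0$ matrix $F$ with rows $F_j$ such that
$$\max_j\|F_j\|\le1,\qquad\|c_3(K_0\hat D)^{1/2}F-\hat U\|\le1/4.\tag{6}$$
In the two samples, mark $w_t$ by $z_t=F_{w_t'}$.

The frequency normalization follows Ke and Wang (2024a). The convex problem (6) produces bounded marks without any entrywise analysis of singular vectors.

**Marks under Assumption 3(b).** Give $\lfloor N/3\rfloor$ words of each document to each part. In the pilot part, mark the words of document $i$ by $e_i\in\mathbb R^n$ and run Algorithm 1. Let $\hat V_0$ be the $n\times K_0$ matrix of selected points. Project each row of $n\hat V_0/(\kappa K_0)$ onto the unit ball, obtaining a matrix $Z$. In the two samples, mark the words of document $i$ by row $i$ of $Z$.

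**Proposition 4.** *Under Assumptions 1–3, the following holds w.h.p. over the split and the pilot part. Conditionally on these, the two samples are independent regular marked samples, and their matrices $V$ differ by $O(\epsilon)$ in operator norm.*

**Theorem 5.** *Under Assumptions 1–3, apply Algorithm 1 to the first sample. W.h.p., $\hat K=K$ and, after relabeling,*
$$h_{j_k}\gtrsim a,\qquad1-A_{j_kk}/h_{j_k}\le c_4\epsilon,\qquad\|\hat x_{j_k}-v_k\|\lesssim\epsilon$$
*for every $k$, where $c_4=c_4(\kappa)$.*

*Proof.* Regularity gives $1\lesssim\sigma_{\min}(V)\le R\le1$, so $\sigma_{\min}(V)\ge\gamma R$ for small $\gamma$. Lemma 2 gives $r\lesssim\epsilon$. By (2), Lemma 3 applies. Its conclusions, together with (3) and Lemma 2, give the claims. ∎

## 5 Estimation of the word-topic matrix

### 5.1 Minimax lower bounds

Let $\mathcal P(s,a)$ consist of all pairs $(A,W)$ that satisfy Assumptions 1–3 with $\delta=1/10$ and have $\max_js_j\le s$.

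**Theorem 6.** *Suppose that $2\le s\le K\le n$, $p\ge2K$, $a\le1/4$, $T\ge ps$ and $aT\ge c_0K^2\log(10p)$. For an absolute constant $c>0$,*
$$\inf_{\hat A}\sup_{\mathcal P(s,a)}\mathbb P\left\{L_1(\hat A,A)\ge cK\sqrt{\frac{ps+(K/a)\{s+\log(p/K)\}}T}\right\}\ge\frac17,$$
$$\inf_{\hat A}\sup_{\mathcal P(s,a)}\mathbb P\left\{L_{1,\infty}(\hat A,A)\ge c\sqrt{\frac{s\{p+(K/a)\log(p/K)\}}T}\right\}\ge\frac17.$$
*The estimators may use $K$, $s$ and $a$.*

*Remark 2.* The term $ps$ is the parameter count found in earlier lower bounds. The terms involving $a$ are new. In the first bound, $Ks/a$ is the cost of locating the vertices of the simplex from a few occurrences of the anchor words. The logarithmic term is the cost of finding those words among similar ones.

### 5.2 An estimation procedure for $A$

Let $j_1,\dots,j_{\hat K}$ be the words selected in Theorem 5. We use one estimator for each loss. A zero column is normalized to an arbitrary probability vector. If any other step is undefined, the output is arbitrary.

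**Algorithm 2 (total loss).** Use the *second* sample.

1. Form $\hat V=(\hat x_{j_1},\dots,\hat x_{j_{\hat K}})$.
2. Let $\hat B_j$ be the Euclidean projection of $\hat V^{-1}\hat x_j$ onto $\Delta_{\hat K}$.
3. Normalize the columns of $(\hat\mu_j\hat B_{jk})_{j,k}$ to obtain $\hat A$.

Adapting to sparsity through a simplex constraint on each row is an idea of Bing, Bunea and Wegkamp (2020b). Our analysis measures the selection error in $\ell_1$ and the fresh sampling error in $\ell_2$. Only the former carries $\log p$, and only the latter is multiplied by $\sqrt{s_j}$.

For the column-wise loss, the impurities of all selected words may accumulate in one column. We correct for this with variance-dependent radii of empirical Bernstein type. Let $\hat\Sigma^{(j)}$ be the average of $z_tz_t^\top$ over the occurrences of word $j$, and put
$$\rho_j(\phi)=r_j(\phi^\top\hat\Sigma^{(j)}\phi)^{1/2}+r_j^2\|\phi\|.$$

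**Algorithm 3 (column-wise loss).** In steps 1 and 2 use the *first* sample, with $\hat v_l=\hat x_{j_l}$ and $\hat V=(\hat v_l)_l$. For each topic $k$:

1. Set $\phi=\hat V^{-\top}e_k$.
2. For $\lambda=1,\frac12,\frac14,\dots$, as long as $\lambda\ge\hat K^{-1/2}$, set $\hat u_k=0$ and
$$\hat u_l=\min_{j:\,r_j\le1}\big\{\phi^\top\hat x_j+\rho_j(\phi)+\lambda(\|\hat x_j-\hat v_l\|+r_j)\big\}\qquad(l\ne k),\tag{7}$$
and replace $\phi$ by $\phi-\hat V^{-\top}\hat u$.
3. From the second sample compute $y_j=\hat\mu_j\phi^\top\hat x_j$. Normalize the positive part of $y$ to obtain $\tilde A_{\cdot k}$.

Both procedures run in polynomial time. They use only $\kappa$, $\delta$ and the case of Assumption 3.

### 5.3 Upper bounds

The *impurity* of word $j$ is $\omega_j=1-\|A_j\|_\infty/h_j$. Put
$$\omega=\max\{\omega_j:\omega_j\le c_4\epsilon\}.$$
Thus $\omega\lesssim\epsilon$ always, and $\omega=0$ means that there are no quasi-anchor words.

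**Theorem 7.** *Under Assumptions 1–3, with probability at least $1-\delta$, we have $\hat K=K$ and*
$$L_1(\hat A,A)\lesssim\sum_j\min\Big\{h_j,\sqrt{\frac{Ks_jh_j}T}\Big\}+\sqrt{\frac K{aT}}\Big\{\sum_j\sqrt{s_j}\,\|A_j\|+K\sqrt{\log(1/\delta)}\Big\}+K\omega,\tag{8}$$
$$L_{1,\infty}(\tilde A,A)\lesssim\sqrt{\frac{K\{p+(K/a)\log(p/\delta)\}}T}.\tag{9}$$

By Cauchy–Schwarz, the first sum in (8) is at most $K\sqrt{\|A\|_0/T}$. If $\max_js_j\le s$, the second sum is at most $K\sqrt s$. Hence
$$L_1(\hat A,A)\lesssim K\sqrt{\frac{ps+(K/a)\{s+\log(p/\delta)\}}T}.\tag{10}$$
Taking $\delta=1/10$ gives the next result, in which risk means the $0.9$-quantile of the loss.

**Corollary 8 (Exact rates).** *Assume the conditions of Theorem 6. If $s\ge\log K$ or $p\ge K^2$, the minimax $L_1$ risk over $\mathcal P(s,a)$ is of order*
$$K\sqrt{\frac{ps+(K/a)(s+\log p)}{nN}}.$$
*If $p\ge K^2$, the minimax $L_{1,\infty}$ risk over $\mathcal P(K,a)$ is of order*
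$$\sqrt{\frac{K\{p+(K/a)\log p\}}{nN}}.$$

**Corollary 9 (Removing the logarithm).** *In Theorem 7, suppose that $s_*\ge\|A\|_0$ satisfies $\sum_js_j\|A_j\|_\infty\lesssim as_*$. Then $L_1(\hat A,A)\lesssim K\sqrt{s_*\log(p/\delta)/T}$. If also $\omega=0$, then*
$$L_1(\hat A,A)\lesssim K\sqrt{s_*\log(1/\delta)/T}.$$

*Proof.* We have $K\le\sum_js_j\|A_j\|_\infty\lesssim as_*$. Also $\|A_j\|^2\le\|A_j\|_\infty h_j$, so Cauchy–Schwarz gives $\sum_j\sqrt{s_j}\|A_j\|\lesssim\sqrt{as_*K}$. Substitute these bounds in (8). ∎

#### 5.3.1 Comparison with existing rates

Apart from the values of constants, the hypotheses of BBW's Corollary 8 imply those of our Corollary 9, with $s_*=|I|+K|J|$ and $\omega=0$, for every $\delta\ge1/M$:

- Their condition (i) gives the bound on $\sum_js_j\|A_j\|_\infty$.
- Their condition (ii) gives Assumption 2.
- Their frequency condition gives Assumption 3(b).
- Their exclusion of quasi-anchor words gives an impurity gap of order $\epsilon$.

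At any fixed confidence level, $\hat A$ therefore attains the order of their $L_1$ lower bound. The choice $s_*=\|A\|_0$ similarly gives the sparse rate without its logarithm. Even at confidence $1-1/M$, the logarithm in (10) remains additive.

For fixed $K$ and $a\asymp1/p$, Corollary 8 gives $\sqrt{p\log p/T}$. Thus the familiar lower bound $\sqrt{p/T}$ is unattainable over this class.

The column-wise bound (9) is at least as good as (1) when $a\gtrsim K/p$ and $|J|\gtrsim p$. It has no logarithm when $a\gtrsim K\log p/p$. Outside the first range, (1) can be smaller on the narrower class that BBW consider.

*Remark 3 (Scope).* We do not treat corpora in which documents are short and topics are also poorly separated, and we do not optimize the dependence on $\kappa$. For sparse $A$, we do not determine the column-wise rate or the weakest possible sample size condition.

## References

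- Araújo, M. C. U., et al. (2001). The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. *Chemometr. Intell. Lab. Syst.* 57, 65–73.
- Arora, S., Ge, R. and Moitra, A. (2012). Learning topic models: going beyond SVD. *FOCS*.
- Arora, S., et al. (2013). A practical algorithm for topic modeling with provable guarantees. *ICML*.
- Bing, X., Bunea, F. and Wegkamp, M. (2020a). A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli* 26. arXiv:1805.06837.
- Bing, X., Bunea, F. and Wegkamp, M. (2020b). Optimal estimation of sparse topic models. *J. Mach. Learn. Res.* 21(177), 1–45.
- Gillis, N. and Vavasis, S. (2014). Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Trans. Pattern Anal. Mach. Intell.* 36, 698–714.
- Ke, Z. T. and Wang, M. (2024a). Using SVD for topic modeling. *J. Amer. Statist. Assoc.* 119, 434–449.
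- Ke, Z. T. and Wang, J. (2024b). Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.
- Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33, 1060–1077.
- Tran, H., Liu, Y. and Donnat, C. (2023). Sparse topic modeling via spectral decomposition and thresholding. arXiv:2310.06730.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.
- Wu, R., Zhang, L. and Cai, T. T. (2023). Sparse topic modeling: computational efficiency, near-optimal algorithms, and statistical inference. *J. Amer. Statist. Assoc.* 118, 1849–1861.

# Supplement

## A Error bounds for the stochastic terms

We use two published inequalities. In both, the $X_t$ are independent, $S=\sum_t(X_t-\mathbb EX_t)$, and $c$ is an absolute constant.

**Talagrand's inequality** (a consequence of Klein and Rio, 2005). Let $|\cdot|$ be a seminorm on a finite-dimensional space. If $|X_t|\le b$ and $\sum_t\mathbb E|X_t|^2\le v$, then with probability at least $1-e^{-x}$,
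$$|S|\le2\,\mathbb E|S|+c(\sqrt{vx}+bx).\tag{11}$$
For a Euclidean norm, $\mathbb E|S|\le\sqrt v$.

**Matrix Bernstein inequality** (Tropp, 2012). Let the $X_t$ be $d\times d$ matrices with $\|X_t\|\le b$. Suppose that $\sum_t\mathbb EX_tX_t^\top$ and $\sum_t\mathbb EX_t^\top X_t$ have norm at most $v$. Then with probability at least $1-2de^{-x}$,
$$\|S\|\le c(\sqrt{vx}+bx).\tag{12}$$

Taking $x$ to be a large absolute multiple of $\Lambda$ permits union bounds over $p^2$ events. In particular, for up to $p^2$ sums $Y$ of independent $[0,1]$-valued variables, (11) gives w.h.p.
$$Y+\Lambda\asymp\mathbb EY+\Lambda,\tag{13}$$
with absolute constants.

*Proof of Lemma 2.* The first claim is (13). The sum $m_j(\hat x_j-x_j)=\sum_t1\{w_t=j\}(z_t-x_j)$ has mean zero. By (11), with $b=2$ and $v=4T'\mu_j$, and by (13), its norm is at most an absolute multiple of $\sqrt{m_j\Lambda}+\Lambda$. This proves $\|\hat x_j-x_j\|\le r_j$ if $m_j\ge\Lambda$. Otherwise $r_j\ge2$, and the bound is trivial.

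Finally, $h_j\gtrsim a$ means $T'\mu_j\gtrsim\bar m$, while $r_j\lesssim\epsilon$ means $m_j\gtrsim\bar m$. Since $\bar m\ge c_0\Lambda$, the first claim gives $m_j\asymp T'\mu_j$ in either case. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 3

We adapt the strong convexity argument of Gillis and Vavasis (2014). Put $\sigma=\gamma R$ and $\eta=200r/\gamma^2$. Then $\sqrt K\eta\le\sigma/10$ and $3r\le\sigma/100$.

The score of word $j$ lies between $\|Px_j\|-3r_j$ and $\|Px_j\|-r_j$. In particular, $R-3r\le\hat R\le R$.

Suppose that $q<K$ points are listed and that they lie within $\eta$ of $v_1,\dots,v_q$, respectively. Replacing these columns of $V$ by the listed points leaves a least singular value of at least $0.9\sigma$. Therefore
$$\Big\|\sum_{k>q}\alpha_kPv_k\Big\|\ge0.9\sigma\|\alpha\|\quad\text{for all }\alpha,\qquad\|Pv_k\|\le\eta\quad\text{for }k\le q.\tag{14}$$

Let $R'=\max_k\|Pv_k\|$, so that $0.9\sigma\le R'\le R$. Some anchor word has score at least $R'-3r>\sigma/4\ge\gamma\hat R/4$. Listed words have negative scores, so a new word $j$ is appended. It satisfies
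$$R'-3r\le\|Px_j\|-r_j\le R'-r_j.$$
Hence $r_j\le3r$, and
$$\sum_kB_{jk}\|Pv_k-Px_j\|^2=\sum_kB_{jk}\|Pv_k\|^2-\|Px_j\|^2\le R'^2-(R'-3r)^2\le6Rr.$$

By (14), $\|Pv_k-Px_j\|\ge\sigma/4$ for all $k\le q$, and for all but at most one $k>q$. So some $k>q$ satisfies $(1-B_{jk})\sigma^2/16\le6Rr$. For this $k$,
$$\|\hat x_j-v_k\|\le3r+2R(1-B_{jk})\le\eta,$$
which completes the induction.

When $q=K$, every score is at most $\eta\le\sigma/10<\gamma\hat R/4$, and the algorithm stops. ∎

### B.2 Proof of Proposition 4 under Assumption 3(a)

*The split.* For each part, let $G=\sum_tW_tW_t^\top$ and $g=\sum_tW_t$. Their means are $n'C$ and $n'\bar\pi$, where $n'=n\lfloor N/2\rfloor/3\asymp T$. Apply (11) and (12) with $b=1$ and $v\lesssim T/K$. W.h.p.,
$$\|G-n'C\|+\|g-n'\bar\pi\|_\infty\lesssim\sqrt{T\Lambda/K}+\Lambda\lesssim\epsilon T/K.$$
Thus every part is balanced, and the eigenvalues of $C'=G/T'$ are of order $1/K$. Moreover,
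$$\|G\operatorname{diag}(g)^{-1}-C\operatorname{diag}(\bar\pi)^{-1}\|\lesssim\epsilon.\tag{15}$$
Condition on such a split.

*The pilot matrix.* We have $\Theta:=\mathbb E\hat\Theta=AC'A^\top$. Let $d_j=\mu_j+c_0\Lambda/T$. By (13), w.h.p. $\hat D_{jj}\asymp d_j$ for all $j$.

Put $Q=(K\hat D)^{-1/2}A$. We have $K\hat D_{jj}\gtrsim h_j$ for all $j$, and $K\hat D_{jj}\lesssim h_j$ for the words in the sum of Assumption 3(a). Also,
$$\sum_jA_jA_j^\top/h_j\preceq\sum_j\operatorname{diag}(A_j)=I_K.$$
All singular values of $Q$ are therefore of order one. Consequently
$$H:=\hat D^{-1/2}\Theta\hat D^{-1/2}=Q(KC')Q^\top$$
has rank $K$, and we can fix $c_2(\kappa)>0$ such that $\sigma_K(H)\ge2c_2$.

Apply (12) to $X_t=e_{w_t}e_{w_t'}^\top/(T'\sqrt{d_{w_t}d_{w_t'}})$. Both variance matrices are diagonal. Since $\sum_{j'}\Theta_{jj'}=\mu_j\le d_j$, their entries satisfy
$$\frac1{T'}\sum_{j'}\frac{\Theta_{jj'}}{d_jd_{j'}}\le\frac1{T'\min_jd_j}\lesssim\frac1{c_0\Lambda}.$$
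The same bound holds for $\|X_t\|$. Hence w.h.p. $\|\hat H-H\|\lesssim c_0^{-1/2}$, and Weyl's inequality gives $K_0=K$.

*The marks.* Write $\hat H\hat U'=\hat U\hat\Gamma$, where $\hat U'$ contains the corresponding right singular vectors and $\hat\Gamma$ the singular values. Put $O=KC'Q^\top\hat U'\hat\Gamma^{-1}$. Then $\|O\|\lesssim1$ and, for large $c_0$,
$$\|\hat U-QO\|=\|(\hat H-H)\hat U'\hat\Gamma^{-1}\|\le1/8.$$
Row $j$ of $QO$ has norm at most $\|O\|h_j/(K\hat D_{jj})^{1/2}$. This is at most $c_3(K\hat D_{jj})^{1/2}/2$ for a suitable $c_3(\kappa)$. Thus (6) is feasible, with slack in both constraints.

Let $F$ be any solution, and put $U=c_3(K\hat D)^{1/2}F$. Both $U$ and $QO$ are within $1/4$ of $\hat U$, so $\|U^\top QO-I_K\|\le9/16$. Since $U^\top Q=c_3F^\top A$, all singular values of $F^\top A$ are of order one.

In either sample, $V=F^\top AG\operatorname{diag}(g)^{-1}$. This gives $\sigma_{\min}(V)\gtrsim1$, and (15) gives the claimed bound on the difference. Finally, the word frequencies in either sample satisfy $\mu_j\lesssim\hat D_{jj}$, so
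$$\Big\|\frac1{T'}\sum_t\mathbb Ez_tz_t^\top\Big\|=\|F^\top\operatorname{diag}(\mu)F\|\lesssim\|U\|^2/K\lesssim1/K.\qquad∎$$

### B.3 Proof of Proposition 4 under Assumption 3(b)

All three parts are balanced, with $\pi=\bar\pi$. The pilot part has vertex matrix $V_0=W^\top\operatorname{diag}(\bar\pi)^{-1}/n$, whose singular values are all of order $\sqrt{K/n}$.

Assumption 3(b) says that $n\epsilon^2\le1/c_0$. For small $\gamma$ and large $c_0$, Lemmas 2 and 3 therefore apply. They give $K_0=K$ and, after relabeling, $\|\hat V_0-V_0\|_F\lesssim\sqrt K\epsilon$.

The rows of $Z^*=nV_0/(\kappa K)$ lie in the unit ball, because $\bar\pi_k\ge1/(\kappa K)$. Projection is a contraction, so
$$\|Z-Z^*\|_F\lesssim n\epsilon/\sqrt K\le c_0^{-1/2}\sqrt{n/K}.$$
Both samples have the same vertex matrix $V=Z^\top V_0$. It differs by $O(c_0^{-1/2})$ from $nV_0^\top V_0/(\kappa K)$, so $\sigma_{\min}(V)\gtrsim1$. Also $\|Z^\top Z/n\|\lesssim1/K$. This proves (4). ∎

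## C Proofs of Section 5

### C.1 Proof of Theorem 6

We use the following form of Assouad's argument.

**Lemma 10.** *Put the uniform prior on a finite family indexed by $\theta\in\{0,1\}^{\mathcal F}$ and an auxiliary index. Suppose that the loss between any two members is at least $\beta$ times the Hamming distance of their vectors $\theta$. Suppose also that, for each coordinate of $\theta$, the two conditional laws of the data are within total variation $1/2$. Then every estimator has loss at least $\beta|\mathcal F|/16$ with probability at least $1/7$ under some member.*

*Proof.* Let $\hat\theta$ belong to a member closest to the estimator, and let $Y$ be its Hamming error. By the triangle inequality, the loss is at least $\beta Y/2$. Each coordinate is wrong with probability at least $1/4$, so $\mathbb EY\ge|\mathcal F|/4$. Since $Y\le|\mathcal F|$, we get $\mathbb P(Y\ge|\mathcal F|/8)\ge1/7$. ∎

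**Common design.** Take disjoint sets of topics $\mathcal K$ and $\mathcal L$, each of size $K'=\lfloor K/2\rfloor$. Put $d_*=\min(s-1,K')$, so that $d_*\asymp s$. For $1\le d\le d_*$, join $\mathcal K$ and $\mathcal L$ by a $d$-regular bipartite graph, with edges written $k\sim l$.

Divide the documents as evenly as possible into $K$ types. Each type has between $n/(2K)$ and $2n/K$ documents. In the matrix $W^0$, a document of type $l\in\mathcal L$ has weights
$$\tfrac12e_l+\tfrac1{2d}\sum_{k\sim l}e_k.$$
A document of any other type $k$ has weights $e_k$.

Each topic has one *main word*. Each $k\in\mathcal K$ also has $q\le p/(2K)$ pairs of words. Any remaining words have probability zero.

**First family: hidden anchor words.** Let $1\le q\le q_*:=\lfloor\min\{p/(2K),1/(4a)\}\rfloor$. Choose a set $\mathcal F$ of edges. If $q>1$, we require each $k\in\mathcal K$ to meet at most one edge of $\mathcal F$.

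The parameters are $\theta\in\{0,1\}^{\mathcal F}$, extended by zero, and indices $\iota_k\in[q]$ for $k\in\mathcal K$. Put
$$\eta^2=\frac{Kd\log(1+q)}{2aT}\le\frac1{16},\qquad U_{kl}=\frac{\eta\theta_{kl}}d,\qquad u_l=\sum_kU_{kl},\qquad g_k=\sum_lU_{kl}W^0_{l\cdot}.$$
Define $W$ by
$$W_{k\cdot}=W^0_{k\cdot}-g_k\quad(k\in\mathcal K),\qquad W_{l\cdot}=(1+u_l)W^0_{l\cdot}\quad(l\in\mathcal L),$$
leaving the remaining row unchanged if $K$ is odd.

We prescribe the rows of $AW$ as follows.

- The main word of $l\notin\mathcal K$ has row $W^0_{l\cdot}$.
- The main word of $k\in\mathcal K$ has row $(1-2qa)W^0_{k\cdot}$.
- Pair $\iota_k$ of topic $k$ has rows $a(W^0_{k\cdot}-g_k)$ and $a(W^0_{k\cdot}+g_k)$.
- The other pairs of topic $k$ have both rows equal to $aW^0_{k\cdot}$.

*Membership in $\mathcal P(s,a)$.* The identities
$$W^0_{l\cdot}=\frac{W_{l\cdot}}{1+u_l},\qquad g_k=\sum_l\frac{U_{kl}}{1+u_l}W_{l\cdot},\qquad W^0_{k\cdot}=W_{k\cdot}+g_k$$
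define a nonnegative matrix $A$ with at most $d+1\le s$ nonzero entries per row. Column $l\in\mathcal L$ sums to $(1+\sum_kU_{kl})/(1+u_l)=1$, and the other columns also sum to one.

For $k\in\mathcal K$, the first word of pair $\iota_k$ is an anchor word of probability $a$. For every other topic, the main word is an anchor word of probability at least $4/5$.

The main words form a square submatrix of $A$ with diagonal entries at least $1/2$. Its off-diagonal part has row and column sums at most $\eta$, and hence norm at most $1/4$. These words have $1/2\le h_j\le5/4$, while $c_0K\Lambda/T\le a/K\le1/2$. So Assumption 3(a) holds with the bound $(1/16)(4/5)=1/20$.

The columns of $W$ are probability vectors. The $K$ distinct columns form a matrix
$$\Omega=\begin{pmatrix}I&\Omega_{12}\\0&\Omega_{22}\end{pmatrix},$$
where $\|\Omega_{12}\|\le1/2$ and $\Omega_{22}$ is diagonal with entries at least $1/2$. Thus $\|\Omega^{-1}\|\le3$ and $\lambda_{\min}(C)\ge1/(18K)$. The row sums of $\Omega$ are at most $3/2$, so $\bar\pi_k\le3/K$. Assumption 2 follows.

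*Testing.* Fix $(k,l)\in\mathcal F$ and all parameters other than $\theta_{kl}$ and $\iota_k$. When $\theta_{kl}=0$, the law $P_0$ of the data does not depend on $\iota_k$. Let $P_\iota$ be the law when $\theta_{kl}=1$ and $\iota_k=\iota$.

The two laws differ only in documents of type $l$, which contain at most $2T/K$ words. There, the probabilities of pair $\iota$ change from $a/(2d)$ to $a(1\mp\eta)/(2d)$. The $\chi^2$ divergence per word is $a\eta^2/d$.

Different values of $\iota$ perturb disjoint sets of words, so the product of their likelihood ratios has $P_0$-mean one. Hence
$$\chi^2\Big(\frac1q\sum_\iota P_\iota,\,P_0\Big)\le\frac{\exp\{2Ta\eta^2/(Kd)\}-1}q=1.$$
The total variation is at most $1/2$. By convexity, this remains true after averaging over the other parameters.

*Separation.* The entry of $A$ in column $l$ and in the row of the main word of $k$ is zero if $\theta_{kl}=0$. It is at least $\beta=2\eta/(5d)$ if $\theta_{kl}=1$.

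If a permutation matches column $l\in\mathcal L$ with a different label, the main word of $l$ alone contributes at least $4/5\ge\beta d$. So, under every permutation, column $l$ contributes at least $\beta\sum_k|\theta_{kl}-\theta'_{kl}|$.

Lemma 10 now gives three lower bounds, up to absolute constants.

| $d$ | $q$ | $\mathcal F$ | Loss | Lower bound |
|---|---|---|---|---|
| $d_*$ | $1$ | all edges | $L_1$ | $K\sqrt{Ks/(aT)}$ |
| $1$ | $q_*$ | all edges | $L_1$ | $K\sqrt{K\log(1+q_*)/(aT)}$ |
| $d_*$ | $q_*$ | the edges at one $l\in\mathcal L$ | $L_{1,\infty}$ | $\sqrt{Ks\log(1+q_*)/(aT)}$ |

**Second family: the parameter count.** This is a version of the paired perturbation used by Ke and Wang (2024a) and BBW. Take $W=W^0$, $d=d_*$, $q=\lfloor p/(2K)\rfloor$ and $\eta^2=Kqd/T\le1$.

Every main word is an anchor word, of probability $1/2$ for topics in $\mathcal L$ and $1$ otherwise. Pair $\iota$ of $k\in\mathcal K$ has entries $(1\pm\eta\theta_{kl\iota})/(4qd)$ in each column $l\sim k$, and zero elsewhere. Here $\theta_{kl\iota}\in\{0,1\}$. All these models belong to $\mathcal P(s,a)$.

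Switching one coordinate from $0$ to $1$ affects at most $2T/K$ words, each with $\chi^2$ divergence $\eta^2/(4qd)$. The total divergence is at most $e^{1/2}-1<1$.

Separation holds with $\beta=\eta/(2qd)$, since a mismatched column contributes at least $1/2\ge\beta qd$. There are $K'qd$ coordinates, so Lemma 10 gives a lower bound of order $K\sqrt{ps/T}$ for $L_1$. As $L_{1,\infty}\ge L_1/K$, it gives $\sqrt{ps/T}$ for $L_{1,\infty}$.

**Conclusion.** If $1/a\ge\sqrt{p/K}$, then $\log(1+q_*)\gtrsim\log(p/K)$. Otherwise $(K/a)\log(p/K)\le p$, so the second family covers the logarithmic term. Taking the largest bound for each loss proves the theorem. ∎

### C.2 Proof of the bound (8)

**Lemma 11.** *Let $\Pi$ be Euclidean projection onto $\Delta_K$. If $b\in\Delta_K$ has $s$ nonzero entries, then for all $u,u'$,*
$$\|\Pi(b+u+u')-b\|_1\le2\sqrt s\,\|u\|+2\|u'\|_1.$$

*Proof.* Since $\Pi$ is a Euclidean contraction,
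$$\|\Pi(b+u)-b\|_1=2\sum_{k:\,b_k>0}(b_k-\Pi(b+u)_k)_+\le2\sqrt s\,\|u\|.$$
It remains to show that $\Pi$ is $2$-Lipschitz in $\ell_1$. Write $\Pi(x)=(x-\tau_x\mathbf 1)_+$ and put $z=(y-\tau_x\mathbf 1)_+$. Then $\|\Pi(x)-z\|_1\le\|x-y\|_1$. All coordinates of $z-\Pi(y)$ have the same sign, so
$$\|z-\Pi(y)\|_1=|\mathbf 1^\top z-1|\le\|z-\Pi(x)\|_1.\qquad∎$$

We also use the elementary bound, valid for $y\ge0$,
$$\big\|y/\|y\|_1-A_{\cdot k}\big\|_1\le2\|y-\pi_kA_{\cdot k}\|_1/\pi_k.\tag{16}$$

Condition on the split, the pilot part and the first sample, within the events of Proposition 4 and Theorem 5. The words $j_k$ are now fixed and distinct. They satisfy $h_{j_k}\gtrsim a$. Since $c_4\epsilon<1/2$, they also satisfy $1-A_{j_kk}/h_{j_k}=\omega_{j_k}\le\omega$. All sample quantities below refer to the second sample.

**Step 1: a row-wise bound.** Work on the event of Lemma 2. Let $S$ have columns $B_{j_k}-e_k$, and let $E$ have columns $\hat x_{j_k}-x_{j_k}$. Then
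$$\hat V=V(I_K+S)+E.$$
The columns of $S$ have $\ell_1$ norm $O(\omega)$, and those of $E$ have Euclidean norm $O(\epsilon)$. Thus $\|\hat V-V\|\lesssim\sqrt K\epsilon$. By (2) and (4), $\|\hat V^{-1}\|\lesssim1$ and $\|E\|\le1$.

Put $b_j=(I_K+S)^{-1}B_j$. A Neumann series in the $\ell_1$ operator norm gives $\|b_j-B_j\|_1\lesssim\omega$. Since $\hat Vb_j=x_j+Eb_j$,
$$\hat V^{-1}\hat x_j=B_j+\hat V^{-1}(\hat x_j-x_j-Eb_j)+(b_j-B_j).$$
Moreover, $\sqrt{s_j}\|E(b_j-B_j)\|\lesssim\sqrt K\epsilon\omega\le\omega$. Lemma 11 therefore gives
$$\|\hat B_j-B_j\|_1\lesssim\sqrt{s_j}\,\big(\|\hat x_j-x_j\|+\|EB_j\|\big)+\omega.\tag{17}$$

**Step 2: reduction to linear statistics.** Define
$$\xi_j=\big(\hat\mu_j(\hat x_j-x_j),\ (\hat\mu_j-\mu_j)e_j\big)\in\mathbb R^K\times\mathbb R^p.$$
This is the centered sum of the vectors $1\{w_t=j\}(z_t-x_j,e_j)/T'$.

Let $D=\operatorname{diag}(\hat\mu_{j_k}/\mu_{j_k}-1)$. Since $\|E\|\le1$,
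$$\|EB_j\|\le\|E(I_K+D)B_j\|+\|DB_j\|\le\sqrt2\,\Big\|\sum_k\frac{B_{jk}\xi_{j_k}}{\mu_{j_k}}\Big\|.$$
Let $J_0=\{j:T\mu_j\ge s_j\}$, and put
$$Z_1=\sum_{j\in J_0}\sqrt{s_j}\,\|\xi_j\|,\qquad Z_2=\sum_j\mu_j\sqrt{s_j}\,\Big\|\sum_k\frac{B_{jk}\xi_{j_k}}{\mu_{j_k}}\Big\|.$$
Because $\hat\mu$ and $\mu$ both sum to one,
$$\sum_j\|\hat\mu_j\hat B_j-\mu_jB_j\|_1\le\sum_j\Big\{2(\mu_j-\hat\mu_j)_++(\hat\mu_j\wedge\mu_j)\|\hat B_j-B_j\|_1\Big\}.$$
For $j\notin J_0$, bound the summand on the right by $4\mu_j$. For $j\in J_0$, use (17). This gives
$$\sum_j\|\hat\mu_j\hat B_j-\mu_jB_j\|_1\lesssim\sum_{j\notin J_0}\mu_j+Z_1+Z_2+\omega.\tag{18}$$

**Step 3: concentration.** Each observation involves only one word. For any fixed coefficients $\alpha_j$, it follows that
$$\mathbb E\Big\|\sum_j\alpha_j\xi_j\Big\|^2\le\frac5{T'}\sum_j\alpha_j^2\mu_j.$$
Since $T'\mu_{j_k}\gtrsim\bar m$, we obtain
$$\mathbb EZ_1\lesssim\sum_{j\in J_0}\sqrt{s_j\mu_j/T},\qquad\mathbb EZ_2\lesssim\bar m^{-1/2}\sum_j\mu_j\sqrt{s_j}\,\|B_j\|.$$

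Both $Z_1$ and $Z_2$ are seminorms of the centered sum $(\xi_j)_j$. In the first seminorm, one uncentered summand has size $O(\sqrt K/T)$. In the second, it has size zero unless $w_t=j_k$ for some $k$. In that case its size is at most
$$\frac{\sqrt{5K}\sum_j\mu_jB_{jk}}{T'\mu_{j_k}}=\frac{\sqrt{5K}\,\pi_k}{T'\mu_{j_k}}\lesssim\frac1{\sqrt K\,T'\mu_{j_k}}.$$
The expected count of $j_k$ is $T'\mu_{j_k}$, and $K/T\le1/\bar m$. So (11) applies to both seminorms with $b\lesssim1/\bar m$ and $v\lesssim1/\bar m$. W.h.p.,
$$Z_1+Z_2\lesssim\mathbb EZ_1+\mathbb EZ_2+\sqrt{\log(1/\delta)/\bar m}.$$

Combining this with (16) and (18) gives
$$\frac{L_1(\hat A,A)}K\lesssim\sum_j\min\Big\{\mu_j,\sqrt{\frac{s_j\mu_j}T}\Big\}+\frac{\sum_j\mu_j\sqrt{s_j}\|B_j\|+\sqrt{\log(1/\delta)}}{\sqrt{\bar m}}+\omega.$$
By (3), this is (8). ∎

### C.3 Proof of the bound (9)

Condition on the split and the pilot part, within the event of Proposition 4. Steps 1 and 2 concern the first sample, and we work on the events of Lemma 2 and Theorem 5. Thus $\|\hat v_l-v_l\|\lesssim\epsilon$ for all $l$, and $\|\hat V^{-1}\|\lesssim1$. Put $\phi_k^*=V^{-\top}e_k$, so that $\|\phi_k^*\|\lesssim1$ and $\phi_k^{*\top}x_j=B_{jk}$.

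**Step 1: the radii.** We claim that w.h.p., for all $k$ and all $j$ with $r_j\le1$,
$$|\phi_k^{*\top}(\hat x_j-x_j)|\le\rho_j(\phi_k^*),\qquad\sum_l\rho_{i_l}(\phi_k^*)^2\lesssim\epsilon^2.\tag{19}$$
Let $\psi=\phi_k^*/\|\phi_k^*\|$ and $Y=m_j\psi^\top\hat\Sigma^{(j)}\psi$. The sum $\sum_t1\{w_t=j\}\psi^\top(z_t-x_j)$ has mean zero. The second moments of its terms add up to $\mathbb EY-T'\mu_j(\psi^\top x_j)^2\le\mathbb EY$.

By (11) and (13), its absolute value is at most an absolute multiple of $\sqrt{Y\Lambda}+\Lambda$. Dividing by $m_j$ proves the first claim when $c_1$ is large.

For $j=i_l$, we have $\mathbb EY=T'\mu_j\psi^\top\Sigma_l\psi$. Lemma 2 and (13) then give
$$\rho_{i_l}(\psi)^2\lesssim\epsilon^2(\psi^\top\Sigma_l\psi+\epsilon^2).$$
Summing over $l$ and using (5) and (2) proves the second claim.

**Step 2: the iteration.** Fix $k$ and write $\phi^*=\phi_k^*$. We show by induction that $\|\phi-\phi^*\|\le\lambda/4$ at the start of each round. Initially,
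$$\|\phi-\phi^*\|=\|\hat V^{-\top}(V-\hat V)^\top\phi^*\|\lesssim\sqrt K\epsilon,$$
which is at most $1/4$ for large $c_0$.

Consider one round, and put $u=V^\top(\phi-\phi^*)$. For $r_j\le1$, the function $\rho_j$ is a norm bounded by $2r_j\|\cdot\|$. By (19),
$$|\phi^\top(\hat x_j-x_j)|\le\rho_j(\phi^*)+\tfrac14\lambda r_j\le\rho_j(\phi)+\tfrac34\lambda r_j.$$
For $l\ne k$, we also have
$$\phi^\top x_j=B_{jk}+u_l+(\phi-\phi^*)^\top(x_j-v_l)\ge u_l-\tfrac14\lambda\big(\|\hat x_j-\hat v_l\|+r_j+\|\hat v_l-v_l\|\big).$$
Every term in the minimum (7) is therefore at least $u_l-O(\lambda\epsilon)$.

For $j=i_l$, we have $\phi^\top x_j=u_l$ and $\|\hat x_j-\hat v_l\|+r_j\lesssim\epsilon$. This term is at most $u_l+2\rho_{i_l}(\phi^*)+O(\lambda\epsilon)$. Hence
$$|\hat u_l-u_l|\lesssim\rho_{i_l}(\phi^*)+\lambda\epsilon.$$

The updates preserve $\phi^\top\hat v_k=1$, so $|\hat u_k-u_k|=|\phi^\top(v_k-\hat v_k)|\lesssim\epsilon$. Using (19) and $\lambda\ge K^{-1/2}$, we obtain $\|\hat u-u\|\lesssim\sqrt K\epsilon\lambda$.

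The error after the update is
$$\phi-\hat V^{-\top}\hat u-\phi^*=\hat V^{-\top}\big\{(\hat V-V)^\top(\phi-\phi^*)+u-\hat u\big\}.$$
Its norm is $O(\sqrt K\epsilon\lambda)$, which is at most $\lambda/8$ by (2). This completes the induction. In the last round $\lambda<2K^{-1/2}$, so the final vector satisfies $\|\phi-\phi^*\|\lesssim\epsilon$.

**Step 3: the column.** Condition also on the first sample. Let $V'$ and $\pi$ belong to the second sample. By (5) and Proposition 4,
$$\|V'^\top\phi-e_k\|\le\|V^\top(\phi-\phi^*)\|+\|(V'-V)^\top\phi\|\lesssim\epsilon.$$
The vector $y=\sum_te_{w_t}\phi^\top z_t/T'$ has mean $A\operatorname{diag}(\pi)V'^\top\phi$. Therefore
$$\|\mathbb Ey-\pi_kA_{\cdot k}\|_1\lesssim K^{-1}\|V'^\top\phi-e_k\|_1\lesssim\epsilon/\sqrt K.$$

Apply (11) in $\ell_1$. We may take $b\lesssim1/T$ and, by (4), $v\lesssim1/(KT)$. Cauchy–Schwarz gives $\mathbb E\|y-\mathbb Ey\|_1\le\sqrt{pv}$. So w.h.p., simultaneously for all $k$,
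$$\|y-\mathbb Ey\|_1\lesssim\sqrt{\frac{p+\Lambda}{KT}}+\frac\Lambda T.$$

Taking positive parts does not increase the distance to $\pi_kA_{\cdot k}$. By (16) and the inequality $K\Lambda/T\le\epsilon^2$,
$$\max_k\|\tilde A_{\cdot k}-A_{\cdot k}\|_1\lesssim\sqrt{Kp/T}+\sqrt K\,\epsilon.$$
This is (9), and the proof of Theorem 7 is complete. ∎
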